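\documentclass[a4paper,reqno,12pt]{amsart}

\usepackage{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\K}{\mathsf{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Rounded weights and the kernel of large weighted games}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In a weighted game with small relative weights and a fixed relative quota $0<q<1$, the nucleolus, the Shapley--Shubik index, and all normalized representations are close to the relative weights. We show that this fails for the kernel and determine what happens instead. Suppose that the distribution of the weights converges, together with its mean, to an atomless distribution whose support is an interval containing zero. Over all such sequences of games, the limits of kernel elements are exactly the mixtures of the weights with a rounding of the weights to multiples of a common unit, where the players who are rounded down hold the share $q$ of the total weight. For independent random weights with a sufficiently regular density, every such rounding is approximated by a kernel element with probability bounded away from zero.
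\end{abstract}

\maketitle

\section{Introduction}
\label{sec_introduction}

Suppose that a company has eleven major stockholders with $1000$ shares each and $1001$ private stockholders with one share each. A profit is to be divided, and any group that owns at least $6001$ of the $12001$ shares can impose a division. The proposal to pay everybody the same amount gives $98.9\%$ of the profit to the owners of $8.3\%$ of the shares. Nevertheless, a major stockholder has no better threat against a private one than vice versa. Every majority has at least seven members, and either of the two can form a majority of seven without the other by hiring six major stockholders. The divisions at which all such pairwise threats are balanced form the \emph{kernel} of the game.

The kernel was introduced by Davis and Maschler \cite{davis}. It contains the nucleolus \cite{schmeidler}, and it is the set of rest points of the bilateral renegotiation process of Stearns \cite{stearns}. Its relation to voting weights has been studied from the beginning. Aumann, Peleg, and Rabinowitz \cite{aumann} computed the kernels of small weighted games, and there is a structure theory for homogeneous games \cite{peleg,pelegrosenmueller,sudhoelter}. We are not aware of an earlier description of the kernel of large weighted games without homogeneity.

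For other solution concepts much is known about large games. Let $q$ be the relative quota and $\Delta$ the maximum relative weight. For fixed $0<q<1$, Neyman \cite{neyman} proved that the $\Vert\cdot\Vert_1$-distance between the Shapley--Shubik index and the relative weights tends to zero with $\Delta$. The corresponding statement for the Penrose--Banzhaf index is false \cite{kurznote}. For the nucleolus, Kurz, Napel, and Nohn \cite{knn} bounded the distance by $2\Delta/\min\{q,1-q\}$. Kurz \cite{kurz} showed that the polytope of all normalized weight vectors of the game has diameter at most $4\Delta/\min\{q,1-q\}$, which gives a limit theorem for every solution that represents the game. These last two papers are our starting point. They suggest that the whole kernel might shrink to the weight vector.

It does not, and the deviations have a rigid form. Choose a unit $d$ and a cutoff $c$. Round a weight down to a multiple of $d$ if its remainder is at most $c$, and round it up otherwise. Call the rounding \emph{balanced} if, in the limit, the players who are rounded down hold the share $q$ of the total weight. We include the limiting case $d=\infty$, in which the players heavier than $c$ share equally and the others get nothing. Now consider games whose relative quota tends to $q\in(0,1)$ and whose weight distribution converges, together with its mean, to an atomless distribution supported on a full interval $[0,b]$ or $[0,\infty)$. We prove the following.
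\begin{itemize}
\item Every kernel element is at $\Vert\cdot\Vert_1$-distance $o(1)$ from a mixture of the weights and one balanced rounding of the weights (Theorem~\ref{thm_structure}).
\item Every such mixture lies in the kernel for a suitable sequence of games with the given limit (Theorem~\ref{thm_realization}). So the possible limits form an explicit family with two parameters.
\item Suppose that the weights are independent, with a density that is continuous and positive inside its support and bounded by a multiple of $(1+t)^{-4}$. Then every neighborhood of a balanced rounding meets the kernel with probability bounded away from zero (Theorem~\ref{thm_random}). This covers weight vectors drawn uniformly from the simplex.
\end{itemize}

Some ingredients come from elsewhere. Comparing players by their payoff per unit of weight is the main device of \cite{kurz,knn}. The roundings are those of the stationary divisor methods of apportionment, cf.\ \cite{balinski}. They enter through a Chv\'atal--Gomory inequality \cite{chvatal,gomory} for the winning coalitions. The step from an additivity relation to affine pieces parallels the interval lemma of cutting plane theory, which goes back to Gomory and Johnson \cite{gomoryjohnson}.

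Section~\ref{sec_kernel} contains the definitions. In Section~\ref{sec_lower} we construct kernel elements far from the weights, and in Section~\ref{sec_upper} we prove the matching restrictions. Section~\ref{sec_applications} treats random weights and the size of the kernel, and Section~\ref{sec_conclusion} lists open questions. Two longer proofs are given in an appendix.

\section{The kernel of a weighted game}
\label{sec_kernel}

Let $N=\{1,\dots,n\}$. For $x\in\R^n_{\ge0}$ we write $x(S)=\sum_{i\in S}x_i$ and, if $x\ne0$, $\bar x=x/x(N)$. Given weights $w\in\R^n_{\ge0}$ and a quota $0<Q\le w(N)$, the \emph{weighted game} $v=[Q;w]$ has $v(S)=1$ if $w(S)\ge Q$ and $v(S)=0$ otherwise. The coalition $S$ is called winning or losing accordingly. The relative quota is $q=Q/w(N)$, and $\Delta=\max_i\bar w_i$. We only consider games in which every coalition $\{i\}$ is losing and every coalition $N\setminus\{i\}$ is winning. This is automatic if $\Delta<\min\{q,1-q\}$.

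\begin{Definition}
For $x\in\R^n_{\ge0}$ with $x(N)=1$ and players $i\ne j$ let
$$
  s_{ij}(x)=\max\{v(S)-x(S)\mid i\in S,\ j\notin S\}.
$$
The \emph{kernel} $\K(v)$ consists of those $x$ for which $s_{ij}(x)>s_{ji}(x)$ implies $x_j=0$.
\end{Definition}

Our games are monotonic and vanish on singletons. For such games the kernel equals the prekernel \cite{mps}, so that $x\in\K(v)$ iff $s_{ij}(x)=s_{ji}(x)$ for all $i\ne j$. We regard $x_i$ as the price of player~$i$. Let $m_{ij}(x)$ be the least price $x(S)$ of a winning coalition with $i\in S$ and $j\notin S$. The quantity $v(S)-x(S)$ is non-negative for $S=N\setminus\{j\}$ and non-positive for losing coalitions, so $s_{ij}(x)=1-m_{ij}(x)$. Hence, for every non-zero $x\in\R^n_{\ge0}$,
\begin{equation}
\label{eq_kernel}
  \bar x\in\K(v)\quad\Longleftrightarrow\quad m_{ij}(x)=m_{ji}(x)\ \text{ for all } i\ne j.
\end{equation}
We call a coalition \emph{cheapest} if it is winning and no winning coalition has a smaller price. We call it \emph{lean} if, in addition, its weight is less than $Q+\max_k w_k$.

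\begin{Lemma}
\label{lemma_basic}
Let $v=[Q;w]$ and $0\ne x\in\R^n_{\ge0}$.
\begin{itemize}
\item[(i)] If for all $i\neq j$ some cheapest coalition contains $i$ but not $j$, then $\bar x\in\K(v)$.
\item[(ii)] If $\bar x\in\K(v)$, then $w_i\ge w_j$ implies $x_i\ge x_j$.
\item[(iii)] If $\bar x\in\K(v)$, $S$ is cheapest, $i\notin S$, and $j\in S$, then some lean coalition contains $i$ but not $j$. Moreover, every player belongs to a lean coalition.
\end{itemize}
\end{Lemma}
\begin{proof}
Part (i) follows from (\ref{eq_kernel}). Part (ii) is known \cite{maschlerpeleg}: replacing $j$ by $i$ gives $m_{ij}\le m_{ji}-x_j+x_i$. In (iii) we have $m_{ij}=m_{ji}=x(S)$, so some cheapest coalition contains $i$ but not $j$. In particular, every player belongs to a cheapest coalition. Deleting other members as long as the coalition stays winning makes it lean.
\end{proof}

As an example take the simple majority game $[61;15,14,\dots,1]$. Give price $1$ to the six heaviest players and price $0$ to the nine others. The latter have total weight $45$, so a winning coalition needs two heavy players. Since $10+15+(45-9)=61$ and $10+11+45\ge61$, we can prescribe one member and one non-member of a winning coalition of price $2$. So the kernel contains a division in which players with $37.5\%$ of the weight receive nothing.

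\begin{Definition}
\label{def_limit}
A probability measure $\nu$ on $[0,\infty)$ is \emph{spread} if it has no atoms, its mean $\mu$ is finite, and its support is the closure of $(0,b)$ for some $0<b\le\infty$. Let $\nu$ be spread and $0<q<1$. A sequence of games $v_n=[Q_n;w^n]$, whose numbers $n$ of players tend to infinity, \emph{has limit $(q,\nu)$} if
$$
  \frac1n\sum_{i=1}^n\delta_{w_i^n}\to\nu\ \text{ weakly},\qquad \frac{w^n(N)}{n}\to\mu,\qquad \frac{Q_n}{w^n(N)}\to q.
$$
\end{Definition}

The first two conditions imply that the empirical distributions are uniformly integrable. In particular, $\max_i w_i^n=o(n)$ and $\Delta\to0$. We often omit the superscript $n$.

For $0<c<d<\infty$ and $t\ge0$ we set
$$
  z_{d,c}(t)=\left\lceil\frac{t-c}{d}\right\rceil=\#\{j\in\Z_{\ge0}\mid c+jd<t\}.
$$
Thus $t/d$ is rounded down if the remainder $t\bmod d\in[0,d)$ is at most $c$, and rounded up otherwise. For $d=\infty$ we set $t\bmod d=t$ and let $z_{\infty,c}$ be the indicator function of $(c,\infty)$.

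Let $\nu$ be spread and
$$
  F(d,c)=\int_{\{t\bmod d\,\le\, c\}}t\dd\nu(t).
$$
By dominated convergence $F$ is continuous. It increases strictly from $0$ to $\mu$ as $c$ runs from $0$ to $\min\{d,b\}$. So there is a unique $c(d)$ with $F(d,c(d))=q\mu$, and it depends continuously on $d\in(0,\infty]$.

\begin{Definition}
The \emph{balanced rounding} with unit $d\in(0,\infty]$ is $z_d=z_{d,c(d)}$. We set
$$
  \mathcal F(q,\nu)=\big\{t\mapsto\alpha t+\beta z_d(t)\ \big|\ \alpha,\beta\ge0,\ \alpha+\beta>0,\ 0<d\le\infty\big\}.
$$
\end{Definition}

The map $d\mapsto z_d$ is continuous from $(0,\infty]$ to $L^1(\nu)$, and $z_d=z_\infty$ on $(0,b)$ whenever $d\ge b$. For a function $f$ we write $f(w)=(f(w_1),\dots,f(w_n))$. The vectors $\overline{f(w)}$ with $f\in\mathcal F(q,\nu)$ fill the segments that join $\bar w$ to the points $\overline{z_d(w)}$.

\section{Worst case lower bounds for the kernel}
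\label{sec_lower}

First we observe that $q$ and $\Delta$ alone do not control the $\Vert\cdot\Vert_1$-distance between the kernel and the weights. Recall that $v$ is constant-sum if $v(S)+v(N\setminus S)=1$ for all $S$.

\begin{Proposition}
\label{prop_worst}
For each $\varepsilon>0$ there are a constant-sum game $v=[w(N)/2;w]$ with $\Delta<\varepsilon$ and an element $x\in\K(v)$ with $\Vert x-\bar w\Vert_1>2-\varepsilon$.
\end{Proposition}
\begin{proof}
For $k\ge3$ take $2k-1$ players of weight $k^2$ and $k^2+1$ players of weight $1$. The total weight is $2k^3+1$. A winning coalition has at least $k+1$ members, and any player wins together with any $k$ other players of weight $k^2$. Since $2k-1\ge k+2$, Lemma~\ref{lemma_basic}(i) shows that the equal division lies in the kernel. As $k\to\infty$, the total relative weight of the light players tends to $0$ and their total payoff tends to $1$.
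\end{proof}

The general mechanism is the following Chv\'atal--Gomory inequality.

\begin{Lemma}
\label{lemma_rounding}
Let $z\in\Z_{\ge0}^n$, $d\in(0,\infty)$, and $r=w-dz$. Let $D$ be a coalition with $r_i\ge0$ for $i\in D$ and $r_i\le0$ for $i\notin D$. Then every coalition $S$ satisfies
\begin{equation}
\label{eq_loss}
  w(S)=w(D)+d\big(z(S)-z(D)\big)-\sum_{i\in S\triangle D}|r_i|.
\end{equation}
If $D$ is losing, then $z(S)\ge z(D)+1$ for every winning coalition $S$.
\end{Lemma}
\begin{proof}
Passing from $D$ to $S$, each player who enters or leaves lowers the sum of the $r_i$ by $|r_i|$. This gives (\ref{eq_loss}). Hence $w(S)>w(D)$ forces the integer $z(S)-z(D)$ to be positive.
\end{proof}

\begin{Theorem}
\label{thm_realization}
Let $\nu$ be spread, $0<q<1$, and $0<d\le\infty$. There is a sequence of games $v_n=[q\,w(N);w]$ with limit $(q,\nu)$ such that $\K(v_n)$ contains the whole segment between $\bar w$ and $\overline{z_d(w)}$. For $q=\frac12$ the games can be chosen to be constant-sum.
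\end{Theorem}
\begin{proof}
Start with vectors of $n$ weights whose empirical distributions and means converge to those of $\nu$, and let $c=c(d)$. Put $d_n=d$ if $d<\infty$, and $d_n=1+c+\max_iw_i$ otherwise. With $L=\lceil\sqrt{nd_n}\,\rceil$ and $e=d_n/L$ we have $L=o(n)$ and $e\to0$. We assume $e<c$.

Round all weights down to multiples of $e$. Let $D$ be the set of players with $w_i\bmod d_n\le c$, and let $\zeta$ be the maximum of $1$ and the numbers $z_{d_n,c}(w_i)$. We add $\zeta+3$ players of weight $d_n$ to $D$, another $\zeta+3$ players of weight $d_n$ to its complement, and $L+1$ players of weight $e$ to $D$. By the definition of $c(d)$ we have
$$
  Y:=w(D)-q\,w(N)=o(n).
$$
A further player of weight $d_n$ raises $Y$ by $(1-q)d_n$ if she is put into $D$, and lowers it by $qd_n$ otherwise. In this way we reach $-d_n\le Y<0$. Then we add $O(L)$ players of weight $e$ to $D$ until $-e\le Y<0$. For $q=\frac12$ we can stop at $Y=-e/2$. Then $w(N)$ is an odd multiple of $e$, and the game is constant-sum. The number and the total weight of the added players are $o(n)$, so the resulting games have limit $(q,\nu)$.

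Let $z=z_{d_n,c}(w)$, which equals $z_d(w)$. Lemma~\ref{lemma_rounding} applies to $z$, $d_n$, and $D$, since the players of weight $d_n$ have $r_i=0$. A coalition $S$ is winning iff $w(S)\ge w(D)+e$, and in this case $z(S)\ge z(D)+1$. By Lemma~\ref{lemma_basic}(i) it suffices to find, for all $i\ne j$, a coalition that contains $i$ but not $j$ and attains both bounds.

Start with $(D\cup\{i\})\setminus\{j\}$. The sum in (\ref{eq_loss}) is a multiple of $e$ and is less than $c+(d_n-c)$, so it is at most $d_n-e$. By adding or removing at most $\zeta+1$ players of weight $d_n$, other than $i$ and $j$, we obtain $z(S)=z(D)+1$ without changing that sum. Now $w(D)+e\le w(S)\le w(D)+Le$. Removing at most $L-1$ players of weight $e$, other than $i$, gives $w(S)=w(D)+e$ and does not change $z(S)$.
\end{proof}

\section{Upper bounds for the kernel}
\label{sec_upper}

In the maximum norm the kernel is close to the weights whenever $\Delta$ is small compared with $1-q$.

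\begin{Proposition}
\label{prop_infty}
Every $x\in\K([Q;w])$ satisfies $\Vert x-\bar w\Vert_\infty\le 2\Delta/(1-q)$.
\end{Proposition}
\begin{proof}
We may assume $w=\bar w$ and $2\Delta<1-q$. Let $S$ be a lean coalition containing $i$, so that $w(N\setminus S)>1-q-\Delta>\Delta$. Collect non-members of positive weight in the order of increasing $x_k/w_k$ until their weight reaches $w_i$. The resulting set $R$ has $w(R)\le2\Delta$ and can replace $i$. Hence $x_i\le x(R)\le2\Delta(1-x_i)/(1-q-\Delta)$. So both $x_i$ and $w_i$ lie in $[0,2\Delta/(1-q)]$.
\end{proof}

We turn to the converse of Theorem~\ref{thm_realization}. For the next three lemmas we fix games $v_n$ with limit $(q,\nu)$ and vectors $x=x^n$ with $\bar x\in\K(v_n)$, scaled so that $x(N)=n$.

\begin{Lemma}
\label{lemma_compact}
After passing to a subsequence, there are a constant $K$ and a non-decreasing function $f$ with $0\le f(t)\le K(1+t)$ such that the following holds.
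\begin{itemize}
\item[(i)] We have $x_i\le K(1+w_i)$ for all players.
\item[(ii)] If $w_{i_n}\to t$ and $t>0$ is a continuity point of $f$, then $x_{i_n}\to f(t)$.
\item[(iii)] We have $\frac1n\sum_i|x_i-f(w_i)|\to0$. The same holds for every non-decreasing function of at most linear growth that equals $f$ at all but countably many points of $(0,b)$.
\end{itemize}
\end{Lemma}
\begin{proof}
The complement of a lean coalition has weight $(1-q)\mu n+o(n)$. By uniform integrability there is an $\varepsilon>0$ such that, for large $n$, every such complement contains at least $2\varepsilon n$ players of weight at least $\varepsilon$. At most $\varepsilon n$ of them have a price above $1/\varepsilon$. Player $i$ belongs to a lean coalition and can be replaced there by $\lceil w_i/\varepsilon\rceil=o(n)$ of the remaining ones. This proves (i).

By Lemma~\ref{lemma_basic}(ii), the non-decreasing function $f_n(t)=\max(\{0\}\cup\{x_i\mid w_i\le t\})$ satisfies $f_n(w_i)=x_i$. By Helly's selection theorem a subsequence converges pointwise to a non-decreasing function $f$, and (ii) follows from monotonicity. Finally, choose random variables $T_n$ with the empirical weight distributions that converge almost surely to a variable $T$ with law $\nu$. Since $\nu$ has no atoms, $f_n(T_n)-f(T_n)\to0$ almost surely, also for the modifications of $f$ in (iii). Uniform integrability gives (iii).
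\end{proof}

For a measure $\tau\le\nu$ let $\supp^*\tau$ be the set of continuity points $t\in(0,b)$ of $f$ such that both $(t-\varepsilon,t)$ and $(t,t+\varepsilon)$ have positive $\tau$-measure for all $\varepsilon>0$. This set differs from the support of $\tau$ by countably many points. So it carries $\tau$, and each of its points is a limit of other points of the set from both sides.

\begin{Lemma}
\label{lemma_exchange}
There is a $\lambda\ge0$ such that $g(t)=f(t)-\lambda t$ has one of the following two properties.
\begin{itemize}
\item[(A)] We have $g=0$ at all but countably many points of $(0,b)$.
\item[(B)] The restriction $\sigma$ of $\nu$ to one of the sets $\{g<0\}$ and $\{g\le0\}$ satisfies $\int t\dd\sigma=q\mu$. We have $g\le0$ on $C=\supp^*\sigma$ and $g\ge0$ on $E=\supp^*(\nu-\sigma)$. For all $s,s_1,\dots,s_k\in E$ and $t,t_1,\dots,t_l\in C$ with $k+l\ge1$,
\begin{equation}
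\label{eq_exchange}
  \sum_{a=1}^ks_a-\sum_{a=1}^lt_a\ge s-t\quad\Longrightarrow\quad\sum_{a=1}^kf(s_a)-\sum_{a=1}^lf(t_a)\ge f(s)-f(t).
\end{equation}
\end{itemize}
\end{Lemma}
\begin{proof}
Let $S_n$ be lean coalitions. Along a subsequence, $\frac1n\sum_{i\in S_n}\delta_{w_i}$ converges weakly to a measure $\tau\le\nu$, which we call a \emph{profile}. By uniform integrability and Lemma~\ref{lemma_compact},
\begin{equation}
\label{eq_profile}
  \int t\dd\tau=q\mu\qquad\text{and}\qquad\int f\dd\tau=\lim\frac{x(S_n)}{n}.
\end{equation}

\emph{Exchanges.} Suppose that players $i_n\in S_n$ and $j_n\notin S_n$ have weights converging to continuity points $s>0$ and $t>0$ of $f$, respectively. We claim that (\ref{eq_exchange}) holds for all $s_a\in\supp^*(\nu-\tau)$ and $t_a\in\supp^*\tau$. We can choose distinct non-members with weights converging to the $s_a$ and distinct members with weights converging to the $t_a$, all different from $i_n$ and $j_n$. Add these non-members and $j_n$ to $S_n$, and remove these members and $i_n$. If the premise of (\ref{eq_exchange}) is strict, then the new coalition is winning for large $n$. It is not cheaper than $S_n$, which gives the conclusion. The case of equality follows by moving one $s_a$ slightly up or one $t_a$ slightly down. Without $i_n$ and $j_n$, the same argument gives (\ref{eq_exchange}) with both right-hand sides replaced by $0$.

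\emph{The price per unit of weight.} Fix lean coalitions $S_n^0$ and pass to a subsequence along which they have a profile $\sigma$. Let $C=\supp^*\sigma$ and $E=\supp^*(\nu-\sigma)$. Both sets are non-empty as $0<q<1$, and they cover $(0,b)$ up to a countable set. For $s\in E$, $t\in C$, and positive integers $k,l$ we have just seen that $ks\ge lt$ implies $kf(s)\ge lf(t)$. Thus $f(s)/s\ge f(t)/t$, and we can choose $\lambda\ge0$ with $g\le0$ on $C$ and $g\ge0$ on $E$.

All lean coalitions of a game have the same price. So by (\ref{eq_profile}) every profile $\tau$ along a further subsequence satisfies
$$
  \int g\dd\tau=\int g\dd\sigma=\int\min\{g,0\}\dd\nu.
$$
Therefore $\tau=\nu$ on $\{g<0\}$ and $\tau=0$ on $\{g>0\}$. For $Z=\{g=0\}$ it follows that
\begin{equation}
\label{eq_zero}
  \int_Zt\dd\tau=\int_Zt\dd\sigma.
\end{equation}

\emph{The kernel condition.} Let $s\in E$ and $t\in C$. Choose $i_n\notin S_n^0$ and $j_n\in S_n^0$ with weights converging to $s$ and $t$. By Lemma~\ref{lemma_basic}(iii) there are lean coalitions $S_n$ that contain $i_n$ but not $j_n$. Let $\tau$ be a profile of them.

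If $\sigma(Z)=0$ or $(\nu-\sigma)(Z)=0$, then (\ref{eq_zero}) gives $\tau=\sigma$. The claim on exchanges then yields (B).

Otherwise (\ref{eq_zero}) shows that $Z$ has positive measure under both $\tau$ and $\nu-\tau$. Since there are no atoms, we find $s'\in Z\cap\supp^*(\nu-\tau)$ and $t'\in Z\cap\supp^*\tau$ with irrational ratio. The numbers $ks'-lt'$ with $k,l\ge1$ are dense in $\R$. Letting them decrease to $s-t$, the claim on exchanges gives $\lambda(s-t)\ge f(s)-f(t)$. Hence $0\le g(s)\le g(t)\le0$. As $s\in E$ and $t\in C$ were arbitrary, (A) holds.
\end{proof}

\begin{Lemma}
\label{lemma_functional}
In case (B) there are $\alpha,\beta\ge0$ and $0<d\le\infty$ such that $f(t)=\alpha t+\beta z_d(t)$ for all but countably many $t\in(0,b)$.
\end{Lemma}
\begin{proof}
The case $k=l=1$ of (\ref{eq_exchange}) forces $f$ to be a linear function plus a step function. Exchanges with more players show that the steps are equally high and equally spaced. The details are in the appendix.
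\end{proof}

\begin{Theorem}
\label{thm_structure}
Let $\nu$ be spread, let $0<q<1$, and let the games $v_n=[Q_n;w^n]$ have limit $(q,\nu)$. For every sequence $x^n\in\K(v_n)$ there is an $f\in\mathcal F(q,\nu)$ such that $\Vert x^n-\overline{f(w^n)}\Vert_1\to0$ along a subsequence. Consequently,
$$
  \max_{x\in\K(v_n)}\ \inf_{f\in\mathcal F(q,\nu)}\big\Vert x-\overline{f(w^n)}\big\Vert_1\longrightarrow0.
$$
\end{Theorem}
\begin{proof}
Apply the three lemmas to $nx^n$. They give a function $f(t)=\alpha t+\beta z_d(t)$ with $\Vert x^n-f(w^n)/n\Vert_1\to0$ along a subsequence. The entries of $f(w^n)/n$ then sum to $1+o(1)$, so $\alpha+\beta>0$ and the first statement follows. The second follows by applying the first to a subsequence on which it would fail.
\end{proof}

The assumption that the support contains zero cannot simply be dropped. Take distinct weights in $[1,2]$, let $D$ consist of the $k$ lightest players with $3\le k\le n-3$, and let $Q$ be slightly larger than $w(D)$. Every coalition obtained from $D$ by exchanging one member for a non-member is winning. Let $z$ be the indicator vector of $N\setminus D$ and $z'=z+(1,\dots,1)$. Lemma~\ref{lemma_rounding}, applied with $d=2$ and $d=1$, shows that these coalitions are cheapest for both $z$ and $z'$. So the normalization of $z+\sqrt2\,z'$ lies in the kernel. Its entries take two values with irrational ratio, which is impossible for a function $\alpha t+\beta z_{d,c}(t)$ on $[1,2]$.

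\section{Applications}
\label{sec_applications}

The games in Theorem~\ref{thm_realization} have carefully adjusted weights, and one might hope that roundings disappear for generic weights. In the situation below, a single rounding is very unlikely to meet the sufficient condition that we use. However, there are enough roundings to compensate for this.

\begin{Theorem}
\label{thm_random}
Let $\nu$ have a density $\rho$ that is continuous and positive on $(0,b)$, vanishes elsewhere, and satisfies $\sup_t(1+t)^4\rho(t)<\infty$. Let $w_1,\dots,w_n$ be independent with law $\nu$, let $0<q<1$, and let $v_n=[q\,w(N);w]$. Then for all $0<d\le\infty$ and $\varepsilon>0$,
$$
  \liminf_{n\to\infty}\ \PP\Big(\text{some } x\in\K(v_n)\text{ satisfies }\big\Vert x-\overline{z_d(w)}\big\Vert_1<\varepsilon\Big)>0.
$$
\end{Theorem}
\begin{proof}
We apply the second moment method to the roundings for which the players who are rounded down miss the quota by at most $1/n$. The details are in the appendix.
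\end{proof}

The theorem covers uniform weights on $[0,1]$. It also covers exponential weights, for which $\bar w$ is uniformly distributed on the simplex.

\begin{Corollary}
\label{cor_diameter}
Under the assumptions of Theorem~\ref{thm_random}, for each $\varepsilon>0$ the probability that $\K(v_n)$ has $\Vert\cdot\Vert_1$-diameter at least $2q-\varepsilon$ is bounded away from zero for large $n$. In particular, the diameter does not tend to zero in probability.
\end{Corollary}
\begin{proof}
Almost surely, the vector $\overline{z_\infty(w)}$ vanishes on a set of relative weight $q+o(1)$. So its distance from $\bar w$ is at least $2q-o(1)$. The kernel also contains the nucleolus, whose distance from $\bar w$ is at most $2\Delta/\min\{q,1-q\}=o(1)$ by \cite{knn}.
\end{proof}

In contrast, the diameter of the weight polytope of these games tends to zero almost surely by \cite{kurz}. The lower bound of the corollary carries over to every solution that contains the kernel, such as the classical bargaining set \cite{davis}.

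Theorems \ref{thm_realization} and \ref{thm_structure} reduce the asymptotic worst case distance between kernel and weights to an optimization over the single parameter $d$. We carry this out for uniform weights.

\begin{Proposition}
\label{prop_uniform}
Let $\nu$ be the uniform distribution on $[0,1]$ and $\frac12\le q<1$. Every sequence of games with limit $(q,\nu)$ satisfies
$$
  \limsup_{n\to\infty}\ \max_{x\in\K(v_n)}\Vert x-\bar w\Vert_1\le2q,
$$
and equality holds for some such sequence.
\end{Proposition}
\begin{proof}
The lower bound is Theorem~\ref{thm_realization} with $d=\infty$. For the upper bound, by Theorem~\ref{thm_structure} and convexity it suffices to show $\int_0^1|z_d(t)/I-2t|\dd t\le2q$ for $0<d\le1$, where $I=\int_0^1z_d(t)\dd t$. The positive and the negative part of $z_d(t)/I-2t$ have the same integral, so we need to bound only one of them by $q$. Let $C$ be the set of $t\in[0,1]$ that are rounded down and $E$ its complement. Then $\int_C2t\dd t=q$.

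If $dI\le\frac12$, then $z_d(t)/I\ge2dz_d(t)\ge2t$ on $E$. So the negative part has integral at most $\int_C2t\dd t=q$.

If $dI>\frac12$, then the positive part has integral at most $\int_E2(dz_d(t)-t)\dd t$. For $t>d$ we have $dz_d(t)-t\le t$, and $\int_{c(d)}^d(d-t)\dd t\le\int_{c(d)}^dt\dd t$. So this integral is at most $\int_E2t\dd t=1-q\le q$.
\end{proof}

\section{Conclusion}
\label{sec_conclusion}

For a spread weight distribution $\nu$ and a relative quota $0<q<1$, the possible limits of kernel elements are exactly the normalizations of the functions $\alpha t+\beta z_d(t)$. Balancing pairwise threats therefore does not make payoffs proportional to weights, but rounding is the only obstruction. Since every $z_d$ has a jump inside the support of $\nu$, the proportional division is the only limit in which the payoff depends continuously on the weight.

Several questions remain open. The proof of Theorem~\ref{thm_structure} uses compactness and gives no rate. Theorem~\ref{thm_random} covers the pure roundings only. We have not determined whether proper mixtures occur with non-vanishing probability for random weights, nor the limit of the probabilities in that theorem. Finally, weight distributions with atoms, with gaps, or with support bounded away from zero need a different description, as the example after Theorem~\ref{thm_structure} shows for the last case.

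\appendix
\section{Delayed proofs}

\begin{proof}[Proof of Lemma~\ref{lemma_functional}]
We may assume that $g$ is non-zero at some continuity point in $(0,b)$. We say that an open interval $J\subseteq(0,b)$ \emph{lies in} $C$, or in $E$, if all but countably many of its points belong to that set. The form of $\sigma$ has the following consequence. If $g$ is positive at all continuity points of $J$, or zero at all of them, or negative at all of them, then $J$ lies in one of the sets $C$ and $E$ and is disjoint from the other.

Applying (\ref{eq_exchange}) with $k=l=1$ in both directions gives
\begin{equation}
\label{eq_additive}
  s'-s=t'-t\quad\Longrightarrow\quad f(s')-f(s)=f(t')-f(t)\qquad(s,s'\in E,\ t,t'\in C).
\end{equation}

\emph{Step 1. If $J$ lies in one of the two sets, then $f$ is affine on $J$. Its slope equals the difference quotient of $f$ at any two points of the other set whose distance is less than the length of $J$.}

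By the symmetry of (\ref{eq_additive}) we may assume that $J$ lies in $E$. Let $t<t'$ be points of $C$, $h=t'-t$, and $\gamma=(f(t')-f(t))/h$. There is a translate of $h\Z$ whose points in $J$ all belong to $E$. Along it, $f$ increases by $\gamma h$ per step. For fixed $s<s'$ in $J$ and small $h$, monotonicity gives
$$
  \gamma(s'-s-2h)\le f(s')-f(s)\le\gamma(s'-s+2h).
$$
Since $h$ can be arbitrarily small, the difference quotient at $s,s'$ does not depend on $s$ and $s'$. The statement on the slope now follows from (\ref{eq_additive}).

\emph{Step 2. Some interval lies in $C$, and some interval lies in $E$.}

Suppose that no interval lies in $C$. Then $g\ge0$ at all continuity points, and $g=0$ on $C$. There is an open interval on which $g$ is positive, and by Step 1, $g$ is constant on every such interval. As $g$ has no downward jumps, a maximal one has the form $(u,b)$. So $g=0$ at all continuity points of $(0,u)$. This interval meets the uncountable set $C$ and hence lies in $C$, a contradiction. The argument for $E$ is symmetric, with a maximal interval $(0,u)$ on which $g$ is negative.

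\emph{Step 3. The function $f$ is a linear function plus a step function.}

By Steps 1 and 2 there are $\alpha\ge0$ and $\varepsilon_0>0$ such that $\psi(t)=f(t)-\alpha t$ has the same value at any two points of $C$ at distance less than $\varepsilon_0$, and likewise for $E$. On a short interval, $\psi$ thus takes at most two values outside a countable set. It has one-sided limits and $f$ is monotonic, so $\psi$ is constant on one-sided neighborhoods of every point. Hence $\psi$ is a step function with finitely many jumps in each compact subset of $[0,b)$, all of them upward.

Near a jump $u$, neither $C$ nor $E$ meets both sides. Since $g(u-)<g(u+)$, a left neighborhood of $u$ lies in $C$ and a right neighborhood lies in $E$.

Moreover, $\psi(0+)=f(0+)=0$. Otherwise a right neighborhood of $0$ would lie in $E$. For a small $s\in E$ we could then choose $t$ and $t_1=t-s$ in $C$, within an interval that lies in $C$. Now (\ref{eq_exchange}) with $k=0$ and $l=1$ would give $f(s)\le f(t)-f(t_1)=\alpha s$, contradicting $f(0+)>0$.

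\emph{Step 4. The first jump.}

If $\psi$ has no jump, then $f(t)=\alpha t$ and we are done. Let the first jump be at $c$, with height $\beta$, and put $\kappa=\lambda-\alpha$. Then $g(t)=\psi(t)-\kappa t$. On $(0,c)$ the function $g(t)=-\kappa t$ has constant sign. So $(0,c)$ lies in $C$ and is disjoint from $E$, and $\kappa\ge0$.

Let $(c,d)$ be the maximal interval starting at $c$ that lies in $E$. By Step 1 it contains no jump. On it $g(t)=\beta-\kappa t$ is non-negative and hence positive. If $d=b$, then $\sigma$ is the restriction of $\nu$ to $(0,c)$. In this case $c=c(\infty)$ and $\psi=\beta z_\infty$, as required.

Now let $d<b$. Since $(c,d)$ is disjoint from $C$, there is no jump at $d$. By maximality $g(d)=0$, so that $\kappa=\beta/d>0$ and a right neighborhood of $d$ lies in $C$. We record that
\begin{equation}
\label{eq_first_period}
  g(s')-g(t')=\kappa\big(d-(s'-t')\big)\qquad\text{for } 0<t'<c<s'<d.
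\end{equation}
Every number in $(0,d)$ is such a difference $s'-t'$ with $s'\in E$ and $t'\in C$.

\emph{Step 5. Periodicity.}

Let $s\in E$ and $t\in C$ with $s-t=jd+u$, where $j\in\Z$ and $0<u<d$. We claim that
\begin{equation}
\label{eq_periodic}
  g(s)-g(t)=\kappa(d-u).
\end{equation}
If the premise of (\ref{eq_exchange}) is an equality, then the conclusion also holds with $g$ in place of $f$. Choose a small $\varepsilon>0$ with $d-\varepsilon\in E$ and $d+\varepsilon\in C$. At these two points $g$ equals $\kappa\varepsilon$ and $-\kappa\varepsilon$.

First take $s',t'$ as in (\ref{eq_first_period}) with $s'-t'=u+|j|\varepsilon$. Adding $j$ copies of $d-\varepsilon$ if $j\ge0$, or subtracting $|j|$ copies of $d+\varepsilon$ if $j<0$, turns $s'-t'$ into $s-t$. So (\ref{eq_exchange}) gives
$$
  \kappa(d-u-|j|\varepsilon)+|j|\kappa\varepsilon\ge g(s)-g(t).
$$
Next take $s'-t'=u-|j|\varepsilon$. Subtracting $j$ copies of $d+\varepsilon$ if $j\ge0$, or adding $|j|$ copies of $d-\varepsilon$ if $j<0$, turns $s-t$ into $s'-t'$. This gives
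$$
  g(s)-g(t)+|j|\kappa\varepsilon\ge\kappa(d-u+|j|\varepsilon),
$$
and (\ref{eq_periodic}) follows.

Let $s\in E$ have remainder $r=s\bmod d>0$. If $r<c$, then (\ref{eq_periodic}) with $t\in(r,c)$ gives $g(s)=-\kappa r<0$, which is impossible. So $r\ge c$, and (\ref{eq_periodic}) with $t\in(0,c)$ gives $g(s)=\kappa(d-r)$. Thus $\psi(s)=\beta\lceil s/d\rceil$.

Let $t\in C$ have remainder $r$. If $r>c$, then (\ref{eq_periodic}) with $s\in(c,r)$ gives $g(t)=\kappa(d-r)>0$, which is impossible. So $r\le c$, and (\ref{eq_periodic}) with $s\in(c,d)$ gives $g(t)=-\kappa r$. Thus $\psi(t)=\beta\lfloor t/d\rfloor$.

Altogether, $\psi=\beta z_{d,c}$ outside a countable set, and $\sigma$ is the restriction of $\nu$ to $\{t\bmod d\le c\}$. From $\int t\dd\sigma=q\mu$ we get $c=c(d)$.
\end{proof}

\bigskip

For the remaining proof we use two known facts about densities.
\begin{itemize}
\item[(F1)] For independent, identically distributed variables with a bounded density and finite variance, the density of the standardized sum converges uniformly to the standard normal density \cite[Chapter VII]{petrov}.
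\item[(F2)] If $l$ independent variables have densities bounded by $B$, then their sum has a density bounded by $B\sqrt{2/l}$. This is \cite[Theorem 1.2]{rv}, where it is derived from results of Rogozin and Ball.
\end{itemize}
We also use the Chernoff bound: a binomial variable with mean at least $m$ is less than $m/2$ with probability at most $\exp(-m/8)$.

\begin{proof}[Proof of Theorem~\ref{thm_random}]
Since $z_d$ depends continuously on $d$ in $L^1(\nu)$ and does not change for $d\ge b$, it suffices to treat a unit $d_0<b$. Let $c_0=c(d_0)$ and $0<\eta<\frac14\min\{c_0,d_0-c_0,b-d_0\}$. For $|d-d_0|\le\eta$ and $|c-c_0|\le\eta$ we have
$$
  z_{d_0+\eta,c_0+\eta}\le z_{d,c}\le z_{d_0-\eta,c_0-\eta}.
$$
By the law of large numbers we can fix $\eta$ so small that, with probability tending to one, all these vectors $\overline{z_{d,c}(w)}$ are within distance $\varepsilon$ of $\overline{z_{d_0}(w)}$. Also $\Delta<\min\{q,1-q\}$ with probability tending to one. So it suffices to show that, with probability bounded away from zero, one of these vectors satisfies the condition of Lemma~\ref{lemma_basic}(i).

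Choose $0<\eta'\le\eta$ such that $|c(d)-c_0|<\eta/2$ for $|d-d_0|\le\eta'$. Let $\rho_0>0$ be the minimum of $\rho$ on $[c_0/2,d_0+2\eta]$, and let $J=(0,c_0/2)$. Throughout, $n$ is large, and constants do not depend on $n$, $d$, or $c$.

\emph{Step 1. A sufficient condition.}

Fix $K\ge\max\{1,d_0+\eta,2/\rho_0\}$ so large that $3\sum_{l\ge1}\exp(-K\rho_0l/8)\le\frac12$. For given $d$ and $c$ let
$$
  z=z_{d,c}(w),\qquad D=\{i\mid w_i\bmod d\le c\},\qquad Y(d,c)=w(D)-q\,w(N).
$$
Let $A(d,c)$ be the event that the following four conditions hold.
\begin{itemize}
\item[(a)] We have $-1/n\le Y(d,c)<0$.
\item[(b)] Every player satisfies $|(w_i\bmod d)-c|\ge K(z_i+4)^2/n$.
\item[(c)] For every integer $1\le l\le\sqrt n$, each of the intervals $(d-Kl/n,d)$ and $(d,d+Kl/n)$ contains at least $l$ weights.
\item[(d)] The interval $(c-17K/n,c-16K/n)$ contains a weight.
\end{itemize}
We claim that (a)--(c) imply the condition of Lemma~\ref{lemma_basic}(i) for $z$. By (a) and Lemma~\ref{lemma_rounding}, every winning coalition has $z(S)\ge z(D)+1$. Given $i\ne j$, start with $S=(D\cup\{i\})\setminus\{j\}$. Let $\zeta$ be the largest value of $z$ on $S\triangle D$, or $0$ if this set is empty. By (b), the sum in (\ref{eq_loss}) is at most $d-K(\zeta+4)^2/n$. In particular $\zeta+4\le\sqrt n$.

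The players in (c) have price $1$. Those below $d$ are outside $D$, and those above $d$ are in $D$. So we reach $z(S)=z(D)+1$ by adding or removing at most $\zeta+1$ players, other than $i$ and $j$, whose weights are within $K(\zeta+3)/n$ of $d$. Then (\ref{eq_loss}) and (a) give
$$
  w(S)\ge w(D)+\frac{K\big((\zeta+4)^2-(\zeta+1)(\zeta+3)\big)}{n}\ge w(D)+\frac1n\ge q\,w(N),
$$
which proves the claim.

\emph{Step 2. The first moment.}

Among the weights $t$ with $z_{d,c}(t)=j$, those that violate (b) form a set of length at most $2K(j+4)^2/n$. By the decay of $\rho$, a given player violates (b) with probability $O(1/n)$. So (b) has probability bounded away from zero. Conditionally on (b), the weights are independent and identically distributed, with density at least $\rho_0$ on the intervals in (c) and (d). By the choice of $K$, conditions (c) and (d) then hold with probability at least $\frac12$. Hence (b)--(d) hold with probability at least some constant $p_0>0$.

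Let $|d-d_0|\le\eta'$ and $|c-c(d)|\le n^{-1/2}$. The decay of $\rho$ shows that $F$ is uniformly Lipschitz in $c$ and that $\nu$ has finite variance. So $Y=Y(d,c)$, which is a sum of $n$ independent terms, satisfies $|\EE Y|=O(\sqrt n)$ and $\EE Y^2=O(n)$.

Let $\mathcal G$ record which players have a weight in $J$, together with the weights of all other players. Conditions (b)--(d) are determined by $\mathcal G$. Let $M$ be the number and $U$ the sum of the weights in $J$. These players belong to $D$, so
$$
  Y=\EE[Y\mid\mathcal G]+(1-q)\big(U-\EE[U\mid\mathcal G]\big).
$$
By Chebyshev's inequality there is a constant $R$ such that, with probability at least $p_0/2$, conditions (b)--(d) hold, $M\ge\nu(J)n/2$, and $|\EE[Y\mid\mathcal G]|\le R\sqrt n$. Given $\mathcal G$, the variable $U$ is a sum of $M$ independent variables with law $\nu(\cdot\mid J)$. By (F1), on the event just described the conditional density of $Y$ on $[-1,0]$ is $\Omega(n^{-1/2})$. Therefore $\PP(A(d,c))=\Omega(n^{-3/2})$.

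Let $A_d$ be the union of the events $A(d,c)$ over all multiples $c$ of $17K/n$ with $|c-c(d)|\le n^{-1/2}$. These events are disjoint: for $c'<c$, condition (d) for $c$ gives $Y(d,c')\le Y(d,c)-c_0/2$, so (a) cannot hold for both. There are $\Omega(\sqrt n)$ of them, and thus
\begin{equation}
\label{eq_first_moment}
  \PP(A_d)=\Omega(1/n).
\end{equation}

\emph{Step 3. The second moment.}

Let $d<d'$ be multiples of $1/n$ in $[d_0-\eta',d_0+\eta']$, and write $d'-d=h/n$. Let $M'$ be the number and $V$ the sum of the weights in $(d,d')$. Condition on which players have a weight in $J$, on which players have a weight in $(d,d')$, and on the weights of all others. For every $c\in[c_0-\eta,c_0+\eta]$, a weight in $(d,d')$ is rounded down for the unit $d$ and rounded up for the unit $d'$. Hence
\begin{align*}
  Y(d,c)&=(1-q)U+(1-q)V+a(c),\\
  Y(d',c)&=(1-q)U-qV+a'(c),
\end{align*}
where $a$ and $a'$ are determined by the conditioning. They are non-decreasing step functions of $c$ with jumps of size at least $c_0/2$.

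The two linear forms in $U$ and $V$ are linearly independent. By (a), the event $A_d\cap A_{d'}$ therefore confines $(U,V)$ to a set that meets every unit square in area $O(n^{-2})$. Similarly, for fixed $V$ the event $A_d$ confines $U$ to a set that meets every unit interval in length $O(1/n)$.

The probability of $M=0$ is exponentially small in $n$. If $M\ge1$, we condition further on all but one of the weights in $J$. Then $U$ has a bounded density and a range of bounded length. Put $l=\lceil\min\{\rho_0h/2,\,n/h\}\rceil$. The event $M'<l$ has probability at most $\exp(-\rho_0h/8)$, and on it the conditional probability of $A_d$ is $O(1/n)$.

If $M'\ge l$, we also condition on all but $l$ of the weights in $(d,d')$. Then $V$ is independent of $U$ and has a range of length $lh/n=O(1)$. By (F2) its density is $O(n/(h\sqrt l))$. So the conditional probability of $A_d\cap A_{d'}$ is $O(1/(nh\sqrt l))$. Combining the cases gives
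$$
  \PP(A_d\cap A_{d'})=O\left(\frac1n\Big(\frac1{h^{3/2}}+\frac1{\sqrt{nh}}\Big)\right).
$$
The sum of these bounds over $1\le h\le2\eta'n$ is $O(1/n)$.

Let $X$ be the number of multiples $d$ of $1/n$ in $[d_0-\eta',d_0+\eta']$ for which $A_d$ occurs. By (\ref{eq_first_moment}) we have $\EE X=\Omega(1)$, and we have just shown $\EE X^2\le\EE X+O(1)$. Hence $\PP(X>0)\ge(\EE X)^2/\EE X^2=\Omega(1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{aumann} R.~J. Aumann, B.~Peleg, and P.~Rabinowitz, \emph{A method for computing the kernel of $n$-person games}, Math. Comp. \textbf{19} (1965), 531--551.

\bibitem{balinski} M.~L. Balinski and H.~P. Young, \emph{Fair Representation}, Yale University Press, 1982.

\bibitem{chvatal} V.~Chv\'atal, \emph{Edmonds polytopes and a hierarchy of combinatorial problems}, Discrete Math. \textbf{4} (1973), 305--337.

\bibitem{davis} M.~Davis and M.~Maschler, \emph{The kernel of a cooperative game}, Naval Res. Logist. Quart. \textbf{12} (1965), 223--259.

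\bibitem{gomory} R.~E. Gomory, \emph{Outline of an algorithm for integer solutions to linear programs}, Bull. Amer. Math. Soc. \textbf{64} (1958), 275--278.

\bibitem{gomoryjohnson} R.~E. Gomory and E.~L. Johnson, \emph{Some continuous functions related to corner polyhedra I, II}, Math. Programming \textbf{3} (1972), 23--85 and 359--389.

\bibitem{kurz} S.~Kurz, \emph{Bounds for the diameter of the weight polytope}, arXiv:1808.03165.

\bibitem{kurznote} S.~Kurz, \emph{A note on limit results for the Penrose-Banzhaf index}, arXiv:1808.03197.

\bibitem{knn} S.~Kurz, S.~Napel, and A.~Nohn, \emph{The nucleolus of large majority games}, Econom. Lett. \textbf{123} (2014), 139--143.

\bibitem{maschlerpeleg} M.~Maschler and B.~Peleg, \emph{A characterization, existence proof and dimension bounds for the kernel of a game}, Pacific J. Math. \textbf{18} (1966), 289--328.

\bibitem{mps} M.~Maschler, B.~Peleg, and L.~S. Shapley, \emph{The kernel and bargaining set for convex games}, Internat. J. Game Theory \textbf{1} (1972), 73--93.

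\bibitem{neyman} A.~Neyman, \emph{Renewal theory for sampling without replacement}, Ann. Probab. \textbf{10} (1982), 464--481.

\bibitem{peleg} B.~Peleg, \emph{On the kernel of constant-sum simple games with homogeneous weights}, Illinois J. Math. \textbf{10} (1966), 39--48.

\bibitem{pelegrosenmueller} B.~Peleg and J.~Rosenm\"uller, \emph{The least core, nucleolus, and kernel of homogeneous weighted majority games}, Games Econom. Behav. \textbf{4} (1992), 588--605.

\bibitem{petrov} V.~V. Petrov, \emph{Sums of Independent Random Variables}, Springer, 1975.

\bibitem{rv} M.~Rudelson and R.~Vershynin, \emph{Small ball probabilities for linear images of high-dimensional distributions}, Int. Math. Res. Not. (2015), no.~19, 9594--9617.

\bibitem{schmeidler} D.~Schmeidler, \emph{The nucleolus of a characteristic function game}, SIAM J. Appl. Math. \textbf{17} (1969), 1163--1170.

\bibitem{stearns} R.~E. Stearns, \emph{Convergent transfer schemes for $N$-person games}, Trans. Amer. Math. Soc. \textbf{134} (1968), 449--459.

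\bibitem{sudhoelter} P.~Sudh\"olter, \emph{Star-shapedness of the kernel for homogeneous games}, Math. Social Sci. \textbf{32} (1996), 179--214.

\end{thebibliography}

\end{document}
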